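# How Many Word Pairs Does It Take to Force a Linear Analogy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ethayarajh et al. (2019) characterize linear word analogies by a coplanarity condition and two equalities between values of the co-occurrence shifted PMI (csPMI). They also suggest that the equalities alone may be enough. We determine how far this can be taken in their setting, where csPMI measures squared Euclidean distance. If the first words of $n$ pairs are drawn independently from any nondegenerate Gaussian in $\mathbb R^d$, the equalities force a linear analogy above a sharp asymptotic threshold of $n=d^2/4$ pairs, and not below it. Our lower bound strengthens the recent ellipsoid fitting theorem: by a topological argument, the axes of the ellipsoid can be made equal in pairs, whatever the covariance. With coplanarity, the characterization still has exceptions, and for generic vectors in dimension $d\ge3$ it takes exactly $d+2$ pairs to exclude them. Lastly, for generic vectors in dimension $d\ge 2n-1$, the least number of csPMI values among the $2n$ words that force the analogy is $5n-4$.

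## 1 Introduction

Many relations between words appear in embedding spaces as translations: roughly the same vector leads from *man* to *woman* and from *king* to *queen*. Most explanations of these *linear analogies* compare entire rows of the co-occurrence matrix. That of Ethayarajh et al. (2019) is unusual in resting mainly on how the words of the analogy co-occur with one another.

Write $\operatorname{csPMI}(x,y)=\operatorname{PMI}(x,y)+\log p(x,y)$. Under assumptions that include exact reconstruction, their csPMI Theorem states that pairs $(x_1,y_1),\dots,(x_n,y_n)$ form a linear analogy iff:

- **(C1)** $\operatorname{csPMI}(x_i,y_i)$ does not depend on $i$;
- **(C2)** $\operatorname{csPMI}(x_i,x_j)=\operatorname{csPMI}(y_i,y_j)$ for all $i,j$;
- **(C3)** $x_i,y_i,x_j,y_j$ are coplanar for all $i,j$.

They check only (C3) against the whole vocabulary. In their section 3.5, they argue that if it is set aside, reconstructing $n^2+2n$ matrix entries exactly is enough for the analogy to hold. This is one of their reasons why analogies tolerate noise.

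In this paper, we ask when such a strengthening is true. The three conditions are always necessary, so the issue is sufficiency. We give three sharp answers:

1. **Without coplanarity, it takes $d^2/4$ pairs.** Let the $x_i$ be independent samples from a Gaussian with any mean and any invertible covariance. As $d\to\infty$, with high probability, (C1) and (C2) imply a linear analogy if $n\ge(1/4+\varepsilon)d^2$. If $n\le(1/4-\varepsilon)d^2$, they can hold exactly while no two pairs have the same displacement.
2. **With coplanarity, it takes $d+2$ pairs.** The "if" direction of the csPMI Theorem is false as stated. We list all of its non-planar exceptions. For generic $x_i$ and $d\ge3$, it becomes true exactly when $n\ge d+2$.
3. **With the best choice of entries, it takes $5n-4$ values.** A different set of $5n-4$ csPMI values always forces the analogy. For generic vectors and $d\ge2n-1$, no smaller set of values among the $2n$ words does.

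For scale, $d^2/4$ is 22,500 when $d=300$, while a benchmark relation typically has about a hundred pairs or fewer.

## 2 Related Work

**Theories of Analogy** Allen and Hospedales (2019) and Ri et al. (2023) derive analogies from conditions on all context words, and Korchinski et al. (2025) derive them from a model with binary attributes. Ethayarajh (2019) found empirically that orthogonal maps represent relations about as well as translations do. We know of no earlier bound on the number of pairs needed for (C1) and (C2) to imply a translation. Because word vectors are far from isotropic (Mimno and Thompson, 2017), we allow an arbitrary covariance.

**Linkages** A planar quadrilateral with equal opposite sides may be crossed rather than a parallelogram. This is a known gap in Kempe's work on linkages, which is repaired by bracing (Kapovich and Millson, 2002). The closest precedent for our problem is Nawratil (2014), who characterized the congruent six-legged platforms in $\mathbb R^3$ that can move other than by translation. Our Lemma 2 is a higher-dimensional form of his cylinders of revolution.

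**Ellipsoid Fitting** Saunderson et al. (2013) conjectured that $n$ standard Gaussian points lie on a centered ellipsoid up to $n\approx d^2/4$. Bandeira and Maillard (2025) proved an approximate version. The conjecture was then proved by Misiakiewicz and Wen (2026), de la Cerda et al. (2026), and Koehler and Sohn (2026).

Our constant $1/4$ comes from this work, but we need more in both directions. Below the threshold, the axes must be equal in pairs. This condition is neither convex nor preserved by whitening, and meeting it is our main technical contribution. Above the threshold, we must exclude every center. For this we adapt the argument of Misiakiewicz and Wen, which builds on Bandeira and Maillard and on Montanari and Saeed (2022).

## 3 Word Analogies as Rigid Motions

### 3.1 Formalizing the Question

We identify words with their vectors and take $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathrm{Sym}(p)$ for the symmetric $p\times p$ matrices. The *displacement* of pair $i$ is $\delta_i=y_i-x_i$. The pairs form a *linear analogy* iff all $\delta_i$ are equal.

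The csPMI Theorem assumes exact reconstruction, full rank, context vectors equal to a positive multiple of the word vectors, and $p(w,w)=\rho\,p(w)$. After rescaling, word and context vectors coincide and

$$\operatorname{csPMI}(u,v)=2\log\rho-|u-v|^2. \tag{1}$$

We therefore read (C1) and (C2) as equalities between distances.

We state our examples for GloVe, because skip-gram with $k\ge1$ negative samples cannot meet all of these assumptions (see also Allen et al., 2019). By Jensen's inequality, we would have $1=k\sum_{u,v}p(u)p(v)e^{\langle u,v\rangle}\ge k$, with equality only if every vector is zero.

**Definition 1** *Let $G$ be a set of unordered pairs of the $2n$ words. A $G$-copy is an assignment of vectors in $\mathbb R^d$ to these words that preserves the distance of every pair in $G$. We say that $G$ forces a linear analogy iff every $G$-copy of it is a linear analogy.*

**Lemma 1** *Any finite family of at least two vectors spanning $\mathbb R^d$ is a GloVe embedding of a co-occurrence distribution, satisfying all the assumptions above. Another embedding with equal word and context vectors can be given biases that exactly reconstruct the entries in $G$ and the $2n$ diagonal entries iff it is a $G$-copy.*

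The positive matrix $K_{uv}=e^{-|u-v|^2/2}$ has a positive unit eigenvector $\phi$ with eigenvalue $1/\rho>1$. Set $p(u,v)=\rho\,\phi_u\phi_vK_{uv}$. This is a symmetric distribution with $p(u)=\phi_u^2$ and $p(u,u)=\rho\,p(u)$, and it has the GloVe form $\log p(u,v)=\langle u,v\rangle+b_u+b_v$.

For another embedding $u\mapsto u'$, the diagonal entries determine the biases. The entry $(u,v)$ is then exact iff $-|u'-v'|^2=2\log p(u,v)-\log p(u,u)-\log p(v,v)$. The right side equals $-|u-v|^2$. ∎

Thus every configuration we construct occurs under the assumptions of the csPMI Theorem, after adding words for full rank if needed. Conditions (C1) and (C2) involve the set $G_0$ of the $n^2$ pairs $x_iy_i$, $x_ix_j$ and $y_iy_j$. Together with the diagonal, these make up $n^2+2n$ entries.

**Gaussian Assumption** *The vectors $x_1,\dots,x_n$ are independent samples from $\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$.*

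**Threshold Theorem** *Fix $\varepsilon\in(0,1/4)$. There is $c_\varepsilon>0$ such that, under the Gaussian Assumption, the following hold with probability tending to 1 as $d\to\infty$, uniformly in $\mu$ and $\Sigma$.*

*(a) If $n\ge(1/4+\varepsilon)d^2$, every choice of $y_1,\dots,y_n\in\mathbb R^d$ satisfying (C1) and (C2) gives a linear analogy.*

*(b) If $n\le(1/4-\varepsilon)d^2$, then for every $r\ne0$ there are $y_1,\dots,y_n\in\mathbb R^d$ satisfying (C1) and (C2), with $|\delta_i|=|r|$ for all $i$ and*

$$|\delta_i-\delta_j|\ge c_\varepsilon\min\{|r|,\sqrt{d\sigma_d}\}\qquad\text{for all } i\ne j.$$

In other words, $G_0$ forces every analogy $y_i=x_i+r$ above the threshold, and none with $r\neq0$ below it. When $\Sigma$ is well conditioned, $\sqrt{d\sigma_d}$ is of the order of the distance between two words. For $r$ up to that length, every two displacements in (b) differ by a constant fraction of $|r|$.

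We prove the theorem in sections 3.2 to 3.5. Constants $c,C>0$ may depend on $\varepsilon$ and may change between occurrences.

### 3.2 From Ellipsoids to Rotations

**Definition 2** *A symmetric matrix is doubled iff each of its eigenvalues has even multiplicity.*

**Lemma 2** *Let $\bar x_i$ consist of the first $e<d$ coordinates of $x_i$. Suppose that $A\in\mathrm{Sym}(e)$ is doubled and positive semidefinite, and that $\bar x_i^TA\bar x_i=L>0$ for all $i$. For $r\neq0$, put $t=\min\{4/\|A\|,\,|r|^2/L\}$. Then there are $y_i$ satisfying (C1) and (C2) with $|\delta_i|=|r|$ and*

$$|\delta_i-\delta_j|^2=t\,(\bar x_i-\bar x_j)^TA(\bar x_i-\bar x_j).$$

Split $\mathbb R^e$ into orthogonal planes on each of which $A$ is a scalar $\lambda$. Let $Q$ rotate each plane by an angle $\theta$ with $2-2\cos\theta=t\lambda$, which is possible since $t\lambda\le4$. Let $Q$ fix the other coordinates. Then $|(Q-I)x|^2=t\,\bar x^TA\bar x$, and $(Q-I)x$ is orthogonal to the last basis vector $e_d$. The vectors

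$$y_i=Qx_i+\sqrt{|r|^2-tL}\;e_d$$

have all the stated properties. ∎

### 3.3 Doubling a Spectrum

For $A\in\mathrm{Sym}(p+1)$, let $\pi(A)$ be its upper left $p\times p$ block. If $A$ is doubled, each eigenspace contains a nonzero vector whose last coordinate is zero. Hence

$$\text{every eigenvalue of a doubled } A\text{ is an eigenvalue of }\pi(A). \tag{2}$$

By the converse of Cauchy's interlacing theorem (Fan and Pall, 1957), a symmetric matrix of odd size can be made doubled by adding one row and column. This is not enough for us. The new row spoils the fit to the points, repairing the fit changes the block, and the new block needs a different row. The next lemma lets us do both at once.

**Lemma 3** *Let $p$ be odd and let $\Psi:\mathrm{Sym}(p+1)\to\mathrm{Sym}(p)$ be continuous and bounded. Then there is a doubled $A$ with $\pi(A)=\Psi(A)$.*

Write $p+1=2m$. Let $Z$ be the set of skew-symmetric orthogonal $2m\times2m$ matrices with Pfaffian 1. It is the compact manifold $SO(2m)/U(m)$, of dimension $m^2-m$. Let

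$$E=\{(J,A): J\in Z,\ A\in\mathrm{Sym}(2m),\ AJ=JA\}.$$

The fiber over $J$ is the space of Hermitian matrices for the complex structure $J$. It has dimension $m^2$, and all its members are doubled. Hence $\dim E=2m^2-m=\dim\mathrm{Sym}(p)$.

Since $U(m)$ is connected, both $Z$ and this vector bundle are orientable, and so is $E$. By (2), the smooth map $\pi:E\to\mathrm{Sym}(p)$ is proper. It therefore has an integer degree, which we show is nonzero.

The connected group $SO(p)$ acts by conjugation on $\mathrm{Sym}(p)$ and, fixing the last coordinate, on $E$. Both actions preserve orientation, and they commute with $\pi$. By Sard's theorem and this symmetry, $\pi$ has a regular value $B=\operatorname{diag}(\beta_1,\dots,\beta_p)$ with $\beta_1>\dots>\beta_p$. Consider

$$A=\begin{pmatrix}B&w\\ w^T&a\end{pmatrix}.$$

By interlacing, $A$ is doubled iff its spectrum is $\beta_1,\beta_1,\beta_3,\beta_3,\dots,\beta_p,\beta_p$. Dividing the characteristic polynomial of $A$ by that of $B$, this is equivalent to

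$$t-a-\sum_{j}\frac{w_j^2}{t-\beta_j}=\frac{\prod_{j\text{ odd}}(t-\beta_j)}{\prod_{j\text{ even}}(t-\beta_j)}.$$

The residue of the right side at $\beta_{2l}$ has $l$ negative factors in its numerator and $l-1$ in its denominator, so it is negative. The equation thus has real solutions. It determines $a$, gives $w_j=0$ for odd $j$, and determines $w_j\ne0$ up to sign for even $j$.

Each such $A$ has $m$ two-dimensional eigenspaces. A commuting $J$ is a quarter turn, in either direction, on each of them. Half of these choices have Pfaffian 1, so $\pi^{-1}(B)$ is nonempty.

Negating an even coordinate $j\le p$ flips the sign of $w_j$. Negating an odd coordinate $j$ fixes $A$ and reverses $J$ on just the eigenspace containing $e_j$. Any two points of $\pi^{-1}(B)$ are therefore conjugate by a diagonal sign matrix that fixes the last coordinate. Its determinant is 1, because both Pfaffians are 1. So all points of $\pi^{-1}(B)$ have the same local degree, and the degree of $\pi$ is nonzero.

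Since $\Psi$ is bounded, $\pi-s\Psi$ for $0\le s\le1$ is a proper homotopy. Thus $\pi-\Psi$ has nonzero degree, so it is onto and takes the value 0. ∎

The degree has absolute value $4^{m-1}$, which is the classical number of maximal linear spaces on the intersection of two general quadrics in $2m-1$ variables (Reid, 1972).

### 3.4 Ruling Out Ellipsoids

**Lemma 4** *Let $g_1,\dots,g_n$ be independent $\mathcal N(0,I_d)$ vectors with $n\ge(1/4+\varepsilon)d^2$. With probability tending to 1, no nonzero polynomial $q(x)=x^TAx+b^Tx+a$ with $A\succeq0$ vanishes at every $g_i$.*

We may take $n=\lceil(1/4+\varepsilon)d^2\rceil$. For a polynomial $q$, let $\|q\|_2^2=\mathbb E\,q(g_1)^2$. Put $q_B(x)=x^TBx-\operatorname{tr}B$, so that $\|q_B\|_2=\sqrt2\|B\|_F$, and put $\ell(t)=\min\{|t|,1\}$.

The polynomials of degree at most 2 form a space of dimension $N\le4n$. By symmetrization and contraction, the supremum over this space

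$$K=\sup_{\|q\|_2\le1}\frac1n\sum_i|q(g_i)|\quad\text{satisfies}\quad\mathbb EK\le1+2\sqrt{N/n}\le5. \tag{3}$$

For $s\in(0,1)$ and $h\in\mathbb R^n$, define

$$\mathcal B=\{B\succeq0: s\le\|q_B\|_2\le1,\ \|B\|\le d^{-1/4}\},\qquad R(h)=\min_{B\in\mathcal B}\frac1n\sum_i\ell(q_B(g_i)+h_i).$$

We first show that for some $c_s>0$, all large $d$, and every fixed $h$,

$$\Pr(R(h)\le c_s)\le e^{-2c_s^2n}. \tag{4}$$

**A Gaussian model.** Let $\tilde R(h)$ be obtained by replacing $q_B(g_i)$ with $\sqrt2\langle B,\Gamma_i\rangle$, where the $\Gamma_i$ are independent standard Gaussians in $\mathrm{Sym}(d)$. Fix a set $I$ of $\lceil(1-\eta)n\rceil$ indices, where $0<\eta\le\varepsilon$. Then $|I|\ge(1/4+\varepsilon/2)d^2$. Gordon's inequality, in the form given by Thrampoulidis et al. (2015), yields

$$\Pr\Big(\min_{B\in\mathcal B}\big|(\sqrt2\langle B,\Gamma_i\rangle+h_i)_{i\in I}\big|<t\Big)\le2\Pr\Big(\min_{B\in\mathcal B}\Big[\big|\,\|q_B\|_2\,\xi+h_I\big|+\sqrt2\langle B,\Gamma\rangle\Big]\le t\Big),$$

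where $\xi\in\mathbb R^I$ and $\Gamma\in\mathrm{Sym}(d)$ are independent standard Gaussians.

The bracket is at least $\|q_B\|_2(|\xi^\perp|-\|\Gamma_-\|_F)$, where $\xi^\perp$ is the part of $\xi$ orthogonal to $h_I$ and $\Gamma_-$ is the negative part of $\Gamma$. By symmetry, $\mathbb E\|\Gamma_-\|_F^2=d(d+1)/4$. By Gaussian concentration, there are $c_1,c_2>0$ depending only on $\varepsilon$ such that the displayed probability is at most $2e^{-c_2n}$ for $t=c_1s\sqrt n$.

Choose $\eta$ so small that there are at most $e^{c_2n/2}$ sets $I$, and take a union bound. For each $B$, apply the result to the set of its smallest residuals. This shows that, with high probability, every $B$ has at least $\eta n$ residuals of absolute value at least $c_1s$. Hence $\mathbb E\tilde R(h)\ge3c_s$ for some $c_s>0$ that does not depend on $h$.

**Comparing the models.** Take a $\zeta$-net $\mathcal M\subset\mathcal B$ for the norm $\|q_B\|_2$, of size at most $(3/\zeta)^{4n}$. For $\beta>0$, put

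$$F=-\frac1{\beta n}\log\sum_{B\in\mathcal M}\exp\Big(-\beta\sum_i\ell(q_B(g_i)+h_i)\Big).$$

Define $\tilde F$ likewise in the Gaussian model. By (3), $\mathbb E|F-R(h)|\le5\zeta+4\beta^{-1}\log(3/\zeta)$, and the same argument bounds $\mathbb E|\tilde F-\tilde R(h)|$. Fix $\zeta$ and then $\beta$ so that this bound is at most $c_s/3$.

Now replace the samples one at a time. Given the others, replacing sample $i$ changes $F$ by $(\beta n)^{-1}$ times

$$\log\int f(q_B(g_i))\,d\nu(B)-\log\int f(\sqrt2\langle B,\Gamma_i\rangle)\,d\nu(B), \tag{5}$$

where $f(t)=e^{-\beta\ell(t+h_i)}$ and $\nu$ is a probability measure on $\mathcal M$ independent of sample $i$. We claim that the expectation of (5) is $o(1)$, uniformly in $\nu$ and $h_i$.

Both integrals lie in $[e^{-\beta},1]$, where the logarithm is a uniform limit of polynomials. So it suffices, for each fixed $j$ and uniformly over $B_1,\dots,B_j\in\mathcal B$, to compare $\mathbb E\prod_{l\le j}f(q_{B_l}(g_i))$ with its Gaussian counterpart.

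The two $j$-dimensional vectors have the same bounded covariance. Any fixed linear combination $B$ of the $B_l$ has $\|B\|\to0$, and $q_B(g_i)$ is a sum of independent centered $\chi^2_1$ variables weighted by the eigenvalues of $B$. By the Lyapunov and Cramér–Wold theorems, the two vectors have the same limit along any subsequence on which the covariance converges. The test functions are uniformly bounded and Lipschitz, so the claim follows.

Summing over $i$ gives $\mathbb EF-\mathbb E\tilde F=o(1)$, so $\mathbb ER(h)\ge2c_s$ for large $d$. One sample changes $R(h)$ by at most $1/n$, and McDiarmid's inequality gives (4).

**The center and the large eigenvalues.** Let $q$ be as in the lemma, with $\|q\|_2=1$, so that $\|A\|_F\le1$. Put $k=\lceil\sqrt d\rceil$. Let $V$ be a $(k+1)$-dimensional space containing $b$ and the top $k$ eigenvectors of $A$. The other eigenvalues of $A$ are at most $d^{-1/4}$.

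Let $P$ project onto $V^\perp$, put $B=PAP$, and let $H$ be the conditional expectation of $q$ given the component of $x$ in $V$. Then $B\succeq0$, $\|B\|\le d^{-1/4}$, and

$$q-H-q_B=2x^TPA(I-P)x.$$

The matrix $PA(I-P)$ has rank at most one and norm at most $d^{-1/4}$. So $\|q-H-q_B\|_2\le2d^{-1/4}$, and by orthogonality $\|H\|_2,\|q_B\|_2\le1$.

Round an orthonormal basis of $V$, and the polynomial $H$ written in that basis, to $(1/d)$-nets. Compress $B$ to the new $V^\perp$. This changes $H$ and $q_B$ by $O(1/d)$ and does not increase either norm of $B$. We obtain a fixed list of $\exp(O(d^{3/2}\log d))=e^{o(n)}$ pairs $(V,H)$ with the following property. Every such $q$ is within $O(d^{-1/4})$ of some $H+q_B$, where $B\succeq0$ vanishes on $V$, $\|B\|\le d^{-1/4}$ and $\|q_B\|_2\le1$.

For a fixed pair, the numbers $H(g_i)$ are independent of the components of the samples in $V^\perp$. So (4) applies with $h_i=H(g_i)$. Also, if $\|H\|_2\ge1/2$, then the hypercontractive bound $\mathbb EH^4\le81\|H\|_2^4$ and the Paley–Zygmund inequality give $\mathbb E\,\ell(H(g_1))\ge2c_0$ for an absolute constant $c_0>0$. By Hoeffding's inequality and a union bound, with high probability every listed pair satisfies:

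1. $\frac1n\sum_i\ell(H(g_i)+q_B(g_i))>c_s$ for every $B\in\mathcal B$ that vanishes on $V$;
2. $\frac1n\sum_i\ell(H(g_i))\ge c_0$ if $\|H\|_2\ge1/2$.

Fix $M>0$, take $s=\min\{1/4,c_0/(2M)\}$, and suppose that $K\le M$. If $q$ vanished at every $g_i$, the average in the first statement would be $O(Md^{-1/4})$. So $B\notin\mathcal B$, which means that $\|q_B\|_2<s$. But then $\|H\|_2\ge1/2$, while the average in the second statement is at most $Ms+o(1)<c_0$.

By (3), the lemma therefore fails with probability at most $5/M+o(1)$. Since $M$ was arbitrary, we are done. ∎

### 3.5 Proof of the Threshold Theorem

Translate and rotate so that $\mu=0$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, and put $g_i=\Sigma^{-1/2}x_i$. Every event used below depends only on the $g_i$, which gives the uniformity in $\mu$ and $\Sigma$.

**Part (a).** By (C2), $y_i=Qx_i+b$ for some orthogonal $Q$ and vector $b$. By (C1), the convex quadratic $|(Q-I)\Sigma^{1/2}g+b|^2-|\delta_1|^2$ vanishes at every $g_i$. By Lemma 4 it is identically zero, so $Q=I$.

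**Part (b).** We use two known results. Let $u_1,\dots,u_n$ be independent $\mathcal N(0,I_p)$ vectors with $n/p^2\to\alpha\in(0,1/4)$. There are $\kappa\ge1$ and $C$, depending only on $\alpha$, such that with probability tending to 1:

- **Fitting** (Misiakiewicz and Wen, 2026, Theorem 1.3). There is $B_0$ with $\kappa^{-1}I\preceq B_0\preceq\kappa I$ and $u_i^TB_0u_i=p$ for all $i$.
- **Interpolation** (Koehler and Sohn, 2026, Theorem 1.9). For every $\xi\in\mathbb R^n$ there is $\Delta\in\mathrm{Sym}(p)$ such that $u_i^T\Delta u_i+\xi_i$ does not depend on $i$, and

$$\|\Delta\|\le C\Big(\frac{|\xi|}{p^{3/2}}+\frac{\log^4p}{p}\max_i|\xi_i|\Big).$$

We have rescaled the second statement. Its range condition holds automatically here, since the $u_iu_i^T$ are almost surely linearly independent.

By adding samples, we may take $n=\lfloor(1/4-\varepsilon)d^2\rfloor$. Let $p$ be the odd member of $\{d-3,d-2\}$. Let $u_i$ be the first $p$ coordinates of $g_i$, and let $z_i$ be the next coordinate. With high probability, the matrix with rows $u_i$ has norm at most $Cd$, and for all $i\ne j$,

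$$|g_i|\le2\sqrt d,\qquad|z_i|\le C\sqrt{\log d},\qquad|u_i-u_j|\ge\sqrt d.$$

Let $T=\{(w,a)\in\mathbb R^p\times\mathbb R:|w|\le2\kappa,\ |a|\le2\kappa\}$. For $(w,a)\in T$, put

$$\xi_i=2z_i\langle w,u_i\rangle+az_i^2.$$

Then $|\xi|\le Cd\log d$ and $\max_i|\xi_i|\le C\sqrt d\log d$. Among all $\Delta$ for which $u_i^T\Delta u_i+\xi_i$ is constant, let $\Delta(w,a)$ minimize the norm $\|\Delta\|+p^{-1/2}\|\Delta\|_F$. This norm is strictly convex, so the minimizer is unique and depends continuously on $(w,a)$. The norm is at most $2\|\Delta\|$, so interpolation gives

$$\|\Delta(w,a)\|\le Cd^{-1/2}\log^5d\le1/(2\kappa).$$

Extend $\Delta$ to all $(w,a)$ by first projecting onto $T$.

Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_{p+1})^{1/2}$ and $D_0=\pi(D)$. For $A\in\mathrm{Sym}(p+1)$, write

$$DAD=\begin{pmatrix}B&w\\ w^T&a\end{pmatrix},\qquad\Psi(A)=D_0^{-1}\big(B_0+\Delta(w,a)\big)D_0^{-1}.$$

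Lemma 3 gives a doubled $A$ for which $B=B_0+\Delta(w,a)$. The spectrum of $B$ then lies in $[1/(2\kappa),2\kappa]$. By (2), the spectrum of $A$ lies in $(0,2\kappa/\sigma_p]$. Therefore

$$0<a\le2\kappa\,\sigma_{p+1}/\sigma_p\le2\kappa,\qquad|w|^2\le a\|B\|\le4\kappa^2,$$

where the bound on $w$ holds because $DAD\succ0$. Hence $(w,a)\in T$, however ill-conditioned $\Sigma$ is, and the projection onto $T$ has no effect.

Let $\bar x_i=D(u_i,z_i)$ be the first $p+1$ coordinates of $x_i$. We conclude that

$$\bar x_i^TA\bar x_i=p+u_i^T\Delta(w,a)u_i+\xi_i$$

is a constant $L$, with $0<L\le Cd$. By the triangle inequality for the norm defined by $DAD$, for $i\ne j$,

$$\sqrt{(\bar x_i-\bar x_j)^TA(\bar x_i-\bar x_j)}\ge\frac{|u_i-u_j|}{\sqrt{2\kappa}}-\sqrt{2\kappa}\,|z_i-z_j|\ge c\sqrt d.$$

Since $p+1<d$, Lemma 2 applies, with $t\ge c\min\{\sigma_d,|r|^2/d\}$. It gives $|\delta_i-\delta_j|^2\ge c\min\{d\sigma_d,|r|^2\}$. ∎

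## 4 Repairing the csPMI Theorem

### 4.1 A Criterion Without Randomness

Call $\{x:(x-x_0)^TA(x-x_0)=1\}$ an *ellipsoid* whenever $A\succeq0$, so that cylinders are included.

**Corollary 1** *Suppose that the affine hull of the $x_i$ has dimension $s$, where $1\le s\le d-3$. Then (C1) and (C2) imply a linear analogy iff the $x_i$ do not lie on an ellipsoid in that hull.*

Under (C1) and (C2), $\delta_i$ is an affine function of $x_i$ whose norm is the same for all $i$. If this function is not constant on the hull, completing the square gives an ellipsoid through the $x_i$.

Conversely, take such an ellipsoid, move its center to the origin, and pad its matrix with zeros to an odd size $p\le s+1$. Lemma 3 with constant $\Psi$ extends it to a doubled matrix of size $p+1<d$, which is positive semidefinite by (2). Lemma 2 then gives displacements that are not all equal, since the differences $x_i-x_j$ span the hull. ∎

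### 4.2 Is Coplanarity Enough?

The pairs $(e_1,-e_1)$ and $(e_2,-e_2)$ satisfy all three conditions, yet their displacements are orthogonal. By Lemma 1, this is a counterexample to the "if" direction of the csPMI Theorem. Outside a plane, there are only two kinds of counterexample.

**Proposition 1** *Suppose that the $2n$ vectors do not lie in one two-dimensional plane. Then (C1), (C2) and (C3) hold iff one of the following does:*

1. *the pairs form a linear analogy;*
2. *the $x_i$ lie on a sphere, and each $y_i$ is the antipode of $x_i$;*
3. *the $x_i$ are equidistant from a hyperplane, and each $y_i$ is the mirror image of $x_i$.*

Put $m_i=(x_i+y_i)/2$ and $h_i=\delta_i/2$. The three conditions say that $|h_i|$ is constant, that $\langle m_i-m_j,h_i-h_j\rangle=0$, and that $m_i-m_j,h_i,h_j$ are linearly dependent. Each listed case satisfies them.

Conversely, suppose first that every $h_i$ is $\pm h_1$. If they are all equal, we are in case 1. Otherwise $\langle m_i-m_j,h_1\rangle=0$ whenever the signs differ, and hence for all $i,j$. This is case 3.

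In the remaining situation, call $i$ and $j$ adjacent if $h_i\ne\pm h_j$. This graph is complete multipartite with at least two parts, so it is connected. For adjacent $i,j$, the vector $m_i-m_j$ lies in the span of $h_i,h_j$ and is orthogonal to $h_i-h_j$. It is thus a multiple of $h_i+h_j$.

If the $h_i$ spanned only two dimensions, all $2n$ vectors would lie in a plane. So for adjacent $i,j$ there is an $h_l$ outside the span of $h_i,h_j$. The vectors $m_i-m_j$, $m_j-m_l$ and $m_l-m_i$ sum to zero and are multiples of three independent vectors, so they vanish. All $m_i$ therefore coincide, which is case 2. ∎

**Corollary 2** *Let $d\ge3$ and let the $x_i$ have a joint density. Almost surely, (C1), (C2) and (C3) imply a linear analogy iff $n\ge d+2$.*

If $n\le d+1$, the $x_i$ lie on a sphere, and case 2 is a counterexample. If $n\ge d+2$, they lie neither on a sphere nor in a plane. Nor do they lie on two parallel hyperplanes, because for any split into two groups, the differences within the groups span $\mathbb R^d$. ∎

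### 4.3 Choosing Better Entries

**Proposition 2** *Let $y_i=x_i+r$ for all $i$. Some set $G$ of $5n-4$ pairs forces this analogy. If $d\ge2n-1$ and $x_2-x_1,\dots,x_n-x_1,r$ are linearly independent, no smaller set does.*

Write $S(u,v)=\operatorname{csPMI}(u,v)$. By (1) and Euler's quadrilateral identity,

$$|\delta_i-\delta_j|^2=S(x_i,y_j)+S(x_j,y_i)-S(x_i,x_j)-S(y_i,y_j)-S(x_i,y_i)-S(x_j,y_j).$$

It therefore suffices to take the $n$ pairs $x_iy_i$ and, for each $j\ge2$, the four pairs joining $\{x_1,y_1\}$ to $\{x_j,y_j\}$.

Now let $|G|<5n-4$. Suppose that some $x_iy_i$ is not in $G$. By independence, $y_i$ is outside the affine hull of the words in the other pairs. Reflecting $y_i$ through that hull gives a $G$-copy in which the analogy fails.

Otherwise, fewer than $4(n-1)$ members of $G$ join different indices. Start with each index in its own class, and merge two classes whenever at least four members of $G$ join them. Each merge uses four new members. We thus end with at least two classes, any two of which are joined at most three times.

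We seek a copy in which the words of pair $i$ in class $U$ are $m_i\pm h_U$. Let $M_0$ be the Gram matrix of $m_2-m_1,\dots,m_n-m_1$ and the $h_U$ in the given configuration, where every $h_U$ is $r/2$. Its null space consists of the combinations $\sum_Uc_Uh_U$ with $\sum_Uc_U=0$.

Define a symmetric perturbation $M_1$ by prescribing the following changes, which can be chosen independently:

- $|h_U|^2$ is unchanged, and $\langle h_U,h_V\rangle$ changes by $-1$ for $U\ne V$;
- $|m_i-m_j|^2$ changes by $a_{ij}$, where $a_{ij}=0$ within a class;
- $\langle m_i-m_j,h_U\rangle$ changes by $\phi_U(i)-\phi_U(j)$, where $\phi_U=0$ on $U$.

Distances within a class are unchanged. For $i\in U$, $j\in V\neq U$ and signs $s,t$, the squared distance from $m_i+sh_U$ to $m_j+th_V$ changes by

$$a_{ij}-2s\,\phi_U(j)-2t\,\phi_V(i)+2st.$$

We need this to vanish on $G$. Different pairs of classes involve different unknowns, and each pair of classes gives at most three equations. Among these, at most one index pair $(i,j)$ occurs more than once. Its equations are solvable, because any three of the vectors $(1,\pm1,\pm1)$ are independent. Each remaining equation is solved by its own $a_{ij}$.

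On the null space of $M_0$, the form $M_1$ equals $\sum_Uc_U^2$. Hence $M_0+\eta M_1$ is positive definite for small $\eta>0$. It has size at most $2n-1$, so it is a Gram matrix of vectors in $\mathbb R^d$. Squared distances are linear in the Gram matrix, so these vectors give a $G$-copy. In this copy the $h_U$ are linearly independent, and the analogy fails. ∎

## 5 Conclusion

The csPMI equalities say that a relation is a rigid motion that moves all of its words equally far. For Gaussian word vectors with any invertible covariance, we proved that it takes $(1/4+o(1))d^2$ pairs before such a motion must be a translation. For generic vectors in dimension at least 3, coplanarity lowers this to $d+2$ pairs. Using the cross terms $\operatorname{csPMI}(x_i,y_j)$ removes the need for a large set altogether, with $5n-4$ values, which is optimal for generic vectors when $d\ge2n-1$.

These results concern what co-occurrence statistics can certify. They leave the necessity of the three conditions intact, and they do not show that trained embeddings contain the exceptions we construct.

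## References

Allen, C., Balažević, I., and Hospedales, T. (2019). What the vec? Towards probabilistically grounded embeddings. *NeurIPS*.

Allen, C. and Hospedales, T. (2019). Analogies explained: Towards understanding word embeddings. *ICML*.

Bandeira, A. S. and Maillard, A. (2025). Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.

de la Cerda, S., Potechin, A., Tulsiani, M., and Xu, J. (2026). Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

Ethayarajh, K. (2019). Rotate king to get queen: Word relationships as orthogonal transformations in embedding space. *EMNLP*.

Ethayarajh, K., Duvenaud, D., and Hirst, G. (2019). Towards understanding linear word analogies. *ACL*. Revised version, arXiv:1810.04882.

Fan, K. and Pall, G. (1957). Imbedding conditions for Hermitian and normal matrices. *Canadian Journal of Mathematics*, 9.

Kapovich, M. and Millson, J. J. (2002). Universality theorems for configuration spaces of planar linkages. *Topology*, 41.

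Koehler, F. and Sohn, Y. (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

Korchinski, D. J., Karkada, D., Bahri, Y., and Wyart, M. (2025). On the emergence of linear analogies in word embeddings. arXiv:2505.18651.

Mimno, D. and Thompson, L. (2017). The strange geometry of skip-gram with negative sampling. *EMNLP*.

Misiakiewicz, T. and Wen, G. G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. *COLT*.

Nawratil, G. (2014). Congruent Stewart Gough platforms with non-translational self-motions. *16th International Conference on Geometry and Graphics*.

Reid, M. (1972). *The complete intersection of two or more quadrics*. PhD thesis, University of Cambridge.

Ri, N., Lee, F.-T., and Verma, N. (2023). Contrastive loss is all you need to recover analogies as parallel lines. arXiv:2306.08221.

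Saunderson, J., Parrilo, P. A., and Willsky, A. S. (2013). Diagonal and low-rank decompositions and fitting ellipsoids to random points. *IEEE CDC*.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.
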